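\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the long-time stability of Stein variational gradient descent on the torus: worst-case score errors and collapse}
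\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) for an expensive target has to be run with numerical approximations of the potential, which may change from step to step. Over a bounded time interval, approximations of accuracy $\delta$ change the mean-field iterates by $O(\delta)$. We determine what can happen over unbounded times, on the torus of any dimension $d$. For the periodic Gaussian kernel, any potential with Gaussian Fourier decay, any initial distribution of finite entropy and any small fixed step size, the worst-case asymptotic Wasserstein error has exact order $|\log\delta|^{-1/2}$. The lower bound is caused by a collapse: a suitable switching between finitely many smooth $\delta$-accurate potentials concentrates almost all mass near $O(|\log\delta|^{d/2})$ points and keeps it there forever. Corresponding results hold for kernels with exponential or stretched exponential Fourier decay. In contrast, the time-averaged error is asymptotically $O(\delta)$ for a fixed approximation, and at most a power of $\delta$ for Mat\'ern kernels.
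\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{LW} approximates a distribution $\pi\propto e^{-V}$ by moving particles along a kernel-smoothed velocity field built from the score $-\nabla V$. Much of its theory concerns the mean-field (MF) limit, in which it is a descent method for the Kullback--Leibler (KL) divergence \cite{Liu,LLN,Korba}. This paper asks how much accuracy the method retains in the long run if the score is inexact.

The question arises in Bayesian inverse problems. Suppose that a periodic parameter $x$ with uniform prior is to be inferred from data $y=\mathcal G(x)+\text{noise}$. For standard Gaussian noise the posterior has the potential
\[V(x)=\tfrac12\|\mathcal G(x)-y\|^2 .\]
If $\mathcal G$ involves a partial differential equation, then step $n$ of the algorithm uses a numerical approximation $V_n$ of some accuracy $\delta$. This approximation depends on $n$ whenever a mesh is adapted to the current particles, a surrogate is refitted, or the discretization level is switched.

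Weissmann and Zech \cite{WZ} raised the question of the sensitivity of SVGD to such errors in their work on multilevel approximation. They proved, on $\R^d$, that a score error $\delta$ changes the MF iterates by $O(\delta e^{CT})$ in Wasserstein distance up to time $T$. Their Gronwall argument does not need the approximation to be the same in every step. However, SVGD reaches the posterior only as $T\to\infty$, where this bound is void. The multilevel method of \cite{AVP} is analyzed for long times, but under the assumption that the MF flow converges exponentially.

There are good reasons to expect an error of order $\delta$ at all times. Langevin dynamics has this property, and so does the linearization of SVGD at the uniform target (Remark~\ref{rem:linear}). We prove that for SVGD with Gaussian-type kernels the expectation is wrong by an exponential margin. The mechanism is nonlinear. Small low-frequency motions combine into a high-frequency compression, which the kernel is too smooth to undo.

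Recent work gives finite-particle rates \cite{BBG,LGLN}, stability with respect to the initial distribution \cite{CS}, time-uniform propagation of chaos \cite{BBK}, and local convergence rates for Riesz kernels on the torus \cite{CCCF}. All of it concerns exact scores. Subsampled scores are treated in \cite{GRM} for a fixed number of steps. Langevin dynamics can fail for score errors that are small only in $L^2(\pi)$ \cite{Cao}, whereas our errors are gradients and are uniformly small together with any prescribed number of derivatives. The variance collapse of \cite{Ba} occurs when there are too few particles for the dimension, whereas ours occurs in the MF limit, already for $d=1$.

Our upper bounds build on the descent lemma of \cite{Liu,Korba}. The lower bound borrows two ideas from elsewhere. The generation of high frequencies by Lie brackets of low-frequency controls is the method of Agrachev and Sarychev \cite{AS1,AS2}. The recursive use of group commutators of approximations, with exact inverses, is the device behind the Solovay--Kitaev theorem \cite{DN}.

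\paragraph{Contributions:} We work on the torus, with a smooth potential, a small fixed step size and an initial distribution of finite entropy. In the first two items the Fourier coefficients of the kernel decay like $e^{-c|\xi|^\alpha}$, so that $\alpha=2$ for the Gaussian kernel.
\begin{itemize}
\item We show that the worst-case asymptotic error over all sequences of $\delta$-accurate potentials is not bounded by any positive power of $\delta$. If the Fourier coefficients of $V$ decay at least like $e^{-c'|\xi|^\alpha}$ for some $c'>0$, its exact order is $|\log\delta|^{-1/\alpha}$.
\item For the latter potentials we construct errors under which the iterates stay, from some time on, within distance $\delta$ of a measure with $O(|\log\delta|^{d/\alpha})$ atoms. This time is polynomial in $1/\delta$. The result applies even if the iteration starts at $\pi$, and also to sufficiently large finite particle systems.
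\item We prove that the time-averaged error is asymptotically $O(\delta)$ for fixed or slowly varying approximations, and at most a power of $\delta$ for kernels with a polynomial lower bound on their Fourier coefficients. The resulting costs per score evaluation are polynomial in the inverse tolerance, compared with exponential in the setting of the second item.
\end{itemize}

\subsection{Preliminaries and notation}

Let $\T^d=(\R/\tau\Z)^d$, where $\tau$ is the period of the sine, and let $\dd x$ be the uniform probability measure. We identify absolutely continuous measures with their densities, and write $\pi_U\propto e^{-U}$ and $\pi=\pi_V$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, matrices and tensors, and the distance to $0$ in $\T^d$. We set $\|f\|_{C^s}=\max_{i\le s}\|\nabla^if\|_\infty$. Maps of the torus are written as $I+f$ with periodic $f$. We denote the Wasserstein distances by $\cW_1,\cW_2$ and put $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

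For $\xi\in\Z^d$ let $|\xi|=\max_i|\xi_i|$. The real trigonometric polynomials with frequencies $|\xi|\le p$ form the space $\cT_p$, and $P_p$ is the corresponding Fourier truncation. For a scalar or vector-valued distribution $F$ let $[F]_p=\max_{|\xi|\le p}\|\hat F(\xi)\|$. For $p\ge1$ and $f$ in $\cT_p$ or $\cT_p^d$,
\begin{equation}\label{eq:poly}
|\langle F,f\rangle|\le(2p+1)^d[F]_p\|f\|_{L^1},\qquad \|f\|_{C^s}\le C_s\,p^{s+d}\|f\|_{L^1}.
\end{equation}

The kernel is stationary, $k(x,y)=k(x-y)$, and real and even. Its reproducing kernel Hilbert space $\cH$ of vector fields has the norm $\|f\|_\cH^2=\sum_\xi\|\hat f(\xi)\|^2/\hat k(\xi)$. For a potential $U$ and a probability measure $\rho$ define
\[\cA_Uw=\nabla U\cdot w-\dv w,\qquad F_{\rho,U}=\rho\nabla U+\nabla\rho,\qquad R_{\rho,U}=k*F_{\rho,U}.\]
Then $\langle F_{\rho,U},w\rangle=\int\cA_Uw\,\dd\rho$, which equals $\langle R_{\rho,U},w\rangle_\cH$ for $w\in\cH$. The squared kernel Stein discrepancy is
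\begin{equation}\label{eq:ksd}
\|R_{\rho,U}\|_\cH^2=\sum_\xi\hat k(\xi)\|\hat F_{\rho,U}(\xi)\|^2 .
\end{equation}

We use one known functional inequality. By the Holley--Stroock principle \cite{HS}, $\pi_U$ satisfies a logarithmic Sobolev inequality, and by \cite{OV} this implies Talagrand's inequality. Together they give, for $U\in C^2$ and positive $C^1$ densities $\nu$,
\begin{equation}\label{eq:OV}
\cW_2(\nu,\pi_U)^2\le C\int\frac{\|\nabla\nu+\nu\nabla U\|^2}{\nu}\,\dd x,
\end{equation}
where $C$ depends only on an upper bound for $\|U\|_\infty$.

\section{Stein variational gradient descent with inexact scores}\label{sec:svgd}

Given a step size $\gamma>0$ and potentials $V_0,V_1,\dots$, we consider
\begin{equation}\label{eq:svgd}
\rho_{n+1}=(I-\gamma R_{\rho_n,V_n})_\sharp\rho_n,\qquad
R_{\rho,U}(y)=\int\big(k(x-y)\nabla U(x)-\nabla k(x-y)\big)\,\rho(\dd x).
\end{equation}
This is the MF iteration if $\rho_0$ has a density. It is the interacting particle system if $\rho_0$ is an empirical measure.

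\begin{assumption}\label{ass:basic}\leavevmode
\begin{itemize}
\item[A1] The potential $V$ belongs to $C^\infty(\T^d)$.
\item[A2] We have $\hat k(\xi)>0$ for all $\xi$, and $B^2:=\sum_\xi(1+\|\xi\|^2)\hat k(\xi)<\infty$.
\item[A3] We have $\KL{\rho_0}{\pi}<\infty$, $\gamma\le1$ and $2\gamma B^2(2+\|V\|_{C^2})\le1$.
\end{itemize}
\end{assumption}

The next two conditions are used only where they are named.

\begin{assumption}\label{ass:decay}\leavevmode
\begin{itemize}
\item[B1] There are $\alpha>0$ and $b\ge1$ with $b^{-1}e^{-b|\xi|^\alpha}\le\hat k(\xi)\le b\,e^{-|\xi|^\alpha/b}$ for all $\xi$.
\item[B2] There are $\sigma\in(0,\alpha]$ and $c_V,C_V>0$ with $|\hat V(\xi)|\le C_Ve^{-c_V|\xi|^\sigma}$ for all $\xi$.
\end{itemize}
\end{assumption}

The periodized Gaussian kernel of any bandwidth satisfies B1 with $\alpha=2$. The periodization of $(1+\|x\|^2)^{-s}$, $s>d/2$, satisfies it with $\alpha=1$. Condition B2 holds with $\sigma=\alpha$ for every trigonometric polynomial, and with $\sigma=\min\{1,\alpha\}$ for every analytic potential.

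Fix an integer $r\ge2$. For $\delta\in(0,1]$, call $(V_n)$ \emph{$\delta$-admissible} if $\|V_n-V\|_{C^r}\le\delta$ for all $n$. We measure the worst-case asymptotic error by
\[
\underline E(\delta)=\sup_{(V_n)}\liminf_{n\to\infty}\cW_2(\rho_n,\pi),\qquad
\overline E(\delta)=\sup_{(V_n)}\limsup_{N\to\infty}\frac1N\sum_{n<N}\cW_2(\rho_n,\pi),
\]
with suprema over all $\delta$-admissible sequences. Clearly $\underline E\le\overline E$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $k$, $V$ and $r$. In particular they do not depend on $\gamma$ or $\rho_0$.

The descent lemma of \cite{Liu,Korba} takes the following form for inexact scores.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass:basic} hold, let $\|U-V\|_{C^2}\le1$ and $\|U'-V\|_{C^1}\le1$, and let $\rho^+=(I-\gamma R_{\rho,U'})_\sharp\rho$. Then
\[\KL{\rho^+}{\pi_U}\le\KL{\rho}{\pi_U}-\frac\gamma2\|R_{\rho,U}\|_\cH^2+\frac{\gamma B^2}2\|\nabla U'-\nabla U\|_\infty^2 .\]
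\end{lemma}

\begin{remark}\label{rem:linear}
For $V=0$ and $\rho_n=1+f_n$, the linearization of \eqref{eq:svgd} is
\[\hat f_{n+1}(\xi)=\hat f_n(\xi)-\gamma\|\xi\|^2\hat k(\xi)\big(\hat f_n(\xi)+\hat V_n(\xi)\big).\]
The kernel damps the error and the restoring force equally, and $f_0=0$ gives $|\hat f_n(\xi)|\le\sup_j|\hat V_j(\xi)|$ for all $n$. For the Langevin diffusion with score error at most $\delta$, the time derivative of the KL divergence is at most $\delta^2/2$ minus half the relative Fisher information. Its asymptotic error is therefore $O(\delta)$ in $\cW_2$ and in total variation.
\end{remark}

\section{Stability analysis}\label{sec:analysis}

\subsection{Main results}\label{ssec:main}

The following two theorems rest on the auxiliary results in Sections~\ref{ssec:upper} and~\ref{ssec:lower}. All proofs are given in the appendix.

\begin{theorem}[Asymptotic error]\label{thm:floor}
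Under Assumption~\ref{ass:basic} and B1,
\[\overline E(\delta)\lesssim|\log\delta|^{-1/\alpha}\ \text{ for small }\delta,\qquad\text{and}\qquad\lim_{\delta\to0}\delta^{-\theta}\underline E(\delta)=\infty\ \text{ for every }\theta>0 .\]
If B2 holds as well, then $\underline E(\delta)\gtrsim|\log\delta|^{-1/\sigma}$ for small $\delta$. In particular, for $\sigma=\alpha$,
\[\underline E(\delta)\asymp\overline E(\delta)\asymp|\log\delta|^{-1/\alpha}.\]
\end{theorem}

\begin{theorem}[Collapse]\label{thm:collapse}
Under Assumption~\ref{ass:basic} and B1 there are constants $C$ and $m_0$ with the following property. For an integer $m\ge m_0$ let
\[\delta_m=\|V-P_mV\|_{C^r}+e^{-m^\alpha}.\]
There are a $\delta_m$-admissible sequence $(V_n)$, taking values in a finite set of trigonometric polynomials, and a probability measure $\nu$ with at most $Cm^d$ atoms, such that
\[\cW_2(\rho_n,\nu)\le e^{-m^\alpha},\qquad\TV(\rho_n,\pi)\ge1-e^{-m^\alpha},\qquad\cW_2(\rho_n,\pi)\ge\frac1{Cm}\]
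for all $n\ge\gamma^{-1}(1+\KL{\rho_0}{\pi})\,e^{Cm^\alpha}$.

The same holds, for the same range of $n$, if \eqref{eq:svgd} is started from any probability measure in a sufficiently small weak neighborhood of $\rho_0$. The neighborhood depends on $m$ and $\gamma$, and $(V_n)$ and $\nu$ depend on the initial measure.
\end{theorem}

By the last statement, the theorem applies to the particle system with i.i.d.\ initial positions drawn from $\rho_0$, almost surely for all sufficiently large ensembles. If B2 holds with $\sigma=\alpha$, we can reach $\delta_m\le\delta$ with $m\asymp|\log\delta|^{1/\alpha}$. The collapse is then complete after a time $n\gamma\le(1+\KL{\rho_0}{\pi})\delta^{-C'}$. A polynomial time is also necessary: for $\rho_0=\pi$, Lemma~\ref{lem:descent} gives $\KL{\rho_n}{\pi}\le n\gamma B^2\delta^2/2$.

\subsection{Stability of time averages}\label{ssec:upper}

The upper bounds do not require Assumption~\ref{ass:decay}. Put $\kappa_p=\min_{|\xi|\le4p}\hat k(\xi)$.

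\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass:basic} hold and let $\|V_n-V\|_{C^1}\le1$ for all $n$. Then for all $p,N\in\N$,
\[\frac1N\sum_{n<N}\cW_2(\rho_n,\pi)^2\lesssim\frac1{p^2}+\frac{p^2}{\kappa_p}\bigg(\frac{\KL{\rho_0}{\pi}}{\gamma N}+\frac1N\sum_{n<N}\|\nabla V_n-\nabla V\|_\infty^2\bigg).\]
If $\hat k(\xi)\gtrsim(1+|\xi|)^{-2s}$, as for periodized Mat\'ern kernels, then $\overline E(\delta)\lesssim\delta^{1/(s+2)}$.
\end{proposition}

Linear stability is recovered if the approximation changes rarely or slowly. This includes every fixed approximation.

\begin{proposition}\label{prop:slow}
Let Assumption~\ref{ass:basic} hold. If $(V_n)$ is $\delta$-admissible and $\frac1N\sum_{n<N}\|V_{n+1}-V_n\|_\infty\to0$, then
\[\limsup_{N\to\infty}\frac1N\sum_{n<N}\cW_2(\rho_n,\pi)\lesssim\delta .\]
\end{proposition}

\subsection{Collapse: the score error as a control}\label{ssec:lower}

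In this subsection Assumption~\ref{ass:basic} and B1 hold. We fix $K\in\N$, to be chosen in \eqref{eq:K}, and set
\begin{equation}\label{eq:param}
\lambda=e^{-m^\alpha},\quad h=\lambda^{b+28},\quad M=Km,\quad D=16M,\quad U=P_mV+\lambda^2\sum_{i=1}^d\cos(4Mx_i).
\end{equation}
All statements are for sufficiently large $m$, depending on $d,k,V,r,K$. We write $A\preceq A'$ if $A\le Cm^CA'$ with $C$ depending on the same quantities. Every positive power of $\lambda$ absorbs such a factor. For instance, $A\preceq\lambda^2$ implies $A\le\lambda$.

A small error can overcome the restoring force of SVGD only while the low frequencies of $F_{\rho,U}$ are small. We therefore have to concentrate a measure without changing its low Fourier coefficients. The first result achieves this with band-limited velocities, even if these are applied inexactly.

\begin{proposition}[Steering]\label{prop:steer}
There is $\Gamma\in\N$, depending only on $d$ and $V$, with the following property. Let $\mu_0$ be a probability measure with $[F_{\mu_0,U}]_{6D}\le\lambda^7$. There is a rule that selects $z_j\in\cT_{\Gamma D}^d$ with $\|z_j\|_\infty\le1$ from $\mu_0,T_0,\dots,T_{j-1}$ such that, for any continuous maps $T_j$ with
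\begin{equation}\label{eq:round}
\|T_j-I-hz_j\|_\infty\le h^{7/4},
\end{equation}
the measures $\mu_{j+1}=(T_j)_\sharp\mu_j$ satisfy:
\begin{itemize}
\item[(i)] $[\mu_j-\mu_0]_D\preceq h^{1/4}$ for every $j$. This uses \eqref{eq:round} only for $T_0,\dots,T_{j-1}$.
\item[(ii)] For some probability measure $\nu$ with at most $(\Gamma D)^d$ atoms, $\cW_1(\mu_j,\nu)\preceq h^{1/4}$ for all $j\ge h^{-5/4}$.
\end{itemize}
\end{proposition}

Since $\Gamma$ does not depend on $K$, we can now choose $K$ so large that
\begin{equation}\label{eq:K}
K^\alpha>2b(b+28)(4J+4),\qquad\text{where }J=\lceil\log_2(32\Gamma K)\rceil .
\end{equation}

It remains to produce the maps $T_j$ by SVGD steps. A single step can follow any slow velocity of degree $m$, although the score error is a gradient. This is the purpose of the small oscillation in $U$.

\begin{lemma}[One step]\label{lem:step}
There is a finite set $\cV\ni U$ of trigonometric polynomials $U'$ with $\|U'-P_mV\|_{C^r}\le\lambda$ such that the following holds. If $\rho$ is a probability measure with $[F_{\rho,U}]_{12M}\le\lambda^6$, and $v\in\cT_m^d$ satisfies $\|v\|_\infty\le h$, then
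\[\|R_{\rho,U'}+v\|_\infty\le h^{4J+4}\qquad\text{for some }U'\in\cV.\]
\end{lemma}

Higher frequencies are generated by commutators. Let $e^w$ be the time-one flow of a vector field $w$. A \emph{word} is a nonempty list $w_1,\dots,w_L\in\cT_m^d$ with $\|w_i\|_\infty\le h$. Its \emph{partial products} are $\Phi_i=e^{w_i}\circ\dots\circ e^{w_1}$, and its \emph{product} is $\Phi_L$.

\begin{lemma}[Commutators]\label{lem:words}
Let $0\le j\le J$ and $p_j=2^j(m-1)+1$. For every $z\in\cT_{p_j}^d$ with $\|z\|_\infty\le h$ there is a word of length $L\le h^{-2j}$ such that, for every fixed $s$,
\[\|\Phi_L-I-z\|_{C^s}\preceq h\|z\|_\infty,\qquad\max_{i\le L}\|\Phi_i-I\|_{C^s}\preceq h.\]
The constants and the threshold for $m$ may depend on $s$.
\end{lemma}

The exponent $2j$ is only logarithmic in the frequency ratio $p_j/m$. This is why \eqref{eq:K} suffices for every $\alpha>0$. The two lemmas combine as follows.

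\begin{proposition}[One round]\label{prop:round}
Let $\rho$ be a probability measure with $[F_{\rho,U}]_{12M}\le\lambda^6/2$, and let $z\in\cT_{\Gamma D}^d$ with $\|z\|_\infty\le1$. One can perform $n$ steps of \eqref{eq:svgd} from $\rho$, with potentials in $\cV$ and $1\le n\le2\gamma^{-1}h^{-4J-2}$, such that the compositions $S_i$ of the first $i$ update maps satisfy
\[\|S_n-I-hz\|_\infty\le h^{7/4},\qquad\max_{i\le n}\|S_i-I\|_\infty\preceq h .\]
\end{proposition}

\section{Complexity analysis}\label{sec:cost}

Following the cost model of \cite{WZ}, suppose that a solver on level $\ell$ guarantees the accuracy $\delta=2^{-\beta\ell}$, here in $C^r$, at cost $2^{q\ell}$ per score evaluation, where $\beta,q>0$. Let $\cost(\varepsilon)$ be this cost on the lowest level with $\overline E(2^{-\beta\ell})\le\varepsilon$. Define $\cost_{\rm fix}(\varepsilon)$ in the same way, with the supremum in $\overline E$ restricted to constant sequences.

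\begin{theorem}[Cost per evaluation]\label{thm:cost}
Let Assumption~\ref{ass:basic} hold. For small $\varepsilon$, with constants that also depend on $\beta$ and $q$:
\begin{itemize}
\item[(i)] $\cost_{\rm fix}(\varepsilon)\lesssim\varepsilon^{-q/\beta}$;
\item[(ii)] $\cost(\varepsilon)\lesssim\varepsilon^{-(s+2)q/\beta}$ if $\hat k(\xi)\gtrsim(1+|\xi|)^{-2s}$;
\item[(iii)] $\log\cost(\varepsilon)\asymp\varepsilon^{-\alpha}$ if B1 and B2 hold with $\sigma=\alpha$.
\end{itemize}
\end{theorem}

One may also tighten the tolerance during the iteration. A polynomially decreasing tolerance does not by itself exclude the collapse, even for $\rho_0=\pi$.

\begin{theorem}[Increasing accuracy]\label{thm:increasing}
Let Assumption~\ref{ass:basic}, B1 and B2 hold with $\sigma=\alpha$. If $\|V_n-V\|_{C^r}\le(n+1)^{-\theta}$ for some $\theta>0$ and all $n$, then
\[\limsup_{N\to\infty}\frac{(\log N)^{1/\alpha}}N\sum_{n<N}\cW_2(\rho_n,\pi)<\infty .\]
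For some $\theta>0$ there is such a sequence for which this upper limit is positive and $\limsup_n\TV(\rho_n,\pi)=1$.
\end{theorem}

\section{Conclusions}

The linear dependence of SVGD on score errors over bounded times does not extend to long times. On the torus, for the Gaussian kernel and potentials with Gaussian Fourier decay, it is replaced by the sharp modulus $|\log\delta|^{-1/2}$, and a smaller step size does not help. Freezing the approximation restores a linear bound for time averages, and a Mat\'ern kernel gives a polynomial one.

Our lower bounds are worst-case statements. The errors are designed along the trajectory, and we make no claim about the errors of any particular solver. We have also not quantified the ensemble size in Theorem~\ref{thm:collapse}. The exact order for $\sigma<\alpha$, the optimal exponent for Mat\'ern kernels, and the extension to $\R^d$ are left open.

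\appendix

\section{Proofs of Section~\ref{sec:svgd}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We may assume that $\KL{\rho}{\pi_U}<\infty$. Write $R=R_{\rho,U}$ and $R'=R_{\rho,U'}$. By \eqref{eq:ksd},
\begin{equation}\label{eq:Rbounds}
\|R'\|_\cH\le B(1+\|\nabla U'\|_\infty),\qquad\|R-R'\|_\cH\le B\|\nabla U-\nabla U'\|_\infty .
\end{equation}
The Cauchy--Schwarz inequality gives $\|R'(x)\|^2+\|\nabla R'(x)\|^2\le B^2\|R'\|_\cH^2$. Hence $\gamma\|\nabla R'\|_\infty\le1/2$ by A3, and $I-\gamma R'$ is a diffeomorphism. For $\|A\|\le1/2$ we have $-\log\det(\Id-A)\le\operatorname{tr}A+\|A\|^2$. A change of variables and A3 now yield
\begin{align*}
\KL{\rho^+}{\pi_U}-\KL{\rho}{\pi_U}
&=\int\Big(U\circ(I-\gamma R')-U-\log\det(\Id-\gamma\nabla R')\Big)\dd\rho\\
&\le-\gamma\langle R,R'\rangle_\cH+\frac\gamma2\|R'\|_\cH^2
=-\frac\gamma2\|R\|_\cH^2+\frac\gamma2\|R-R'\|_\cH^2 .
\end{align*}
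The claim follows from \eqref{eq:Rbounds}.
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proofs of Section~\ref{ssec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Apply Proposition~\ref{prop:upper} with the largest $p$ such that $b(4p)^\alpha\le|\log\delta|$. Then $\kappa_p\ge\delta/b$, and $\overline E(\delta)\lesssim p^{-1}+p\,\delta^{1/2}\lesssim|\log\delta|^{-1/\alpha}$.

Theorem~\ref{thm:collapse} gives $\underline E(\delta)\ge1/(Cm)$ whenever $m\ge m_0$ and $\delta_m\le\delta$. Since $V$ is smooth, for every $s$ we have $\delta_m\le m^{-s}$ for large $m$. Thus $\underline E(\delta)\gtrsim\delta^{1/s}$ for small $\delta$, which gives the stated limit. Under B2 we have $\delta_m\le e^{-cm^\sigma}$ for some $c>0$ and large $m$, so we can take $m\asymp|\log\delta|^{1/\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We use \eqref{eq:param} and \eqref{eq:K}. All potentials will be taken from $\cV$, so the sequence is $\delta_m$-admissible.

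\emph{Step 1.} Start with $V_n=U$, and put $\varsigma=\lambda^7\min_{|\xi|\le6D}\hat k(\xi)^{1/2}$. By B1, $\varsigma\ge\lambda^C$. Let $n_1$ be the first index with $\|R_{\rho_{n_1},U}\|_\cH<\varsigma$. Since $\KL{\rho_0}{\pi_U}\le\KL{\rho_0}{\pi}+2$, Lemma~\ref{lem:descent} gives
\[n_1\le2\gamma^{-1}\varsigma^{-2}(\KL{\rho_0}{\pi}+2).\]
By \eqref{eq:ksd}, the measure $\mu_0=\rho_{n_1}$ satisfies
\begin{equation}\label{eq:start}
[F_{\mu_0,U}]_{6D}<\lambda^7 .
\end{equation}
Weak convergence of $\rho$ implies uniform convergence of $R_{\rho,U}$, so the update \eqref{eq:svgd} is weakly continuous. Hence \eqref{eq:start} holds at the same time $n_1$ for all initial measures in a weak neighborhood of $\rho_0$. The rest of the proof uses no other property of $\mu_0$, which gives the last statement of the theorem.

\emph{Step 2.} We apply the rule of Proposition~\ref{prop:steer}. Suppose that $T_0,\dots,T_{j-1}$ have been produced by SVGD steps and satisfy \eqref{eq:round}. Since $U\in\cT_{4M}$, part (i) gives
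\[[F_{\mu_j,U}-F_{\mu_0,U}]_{12M}\preceq[\mu_j-\mu_0]_D\preceq h^{1/4}\le\lambda^7 .\]
Therefore $[F_{\mu_j,U}]_{12M}\le\lambda^6/2$, and Proposition~\ref{prop:round} with $z=z_j$ produces $T_j$. This defines $V_n$ for all $n$. The first $\lceil h^{-5/4}\rceil$ rounds take at most $\gamma^{-1}\lambda^{-C}$ steps. During a round each point moves by $\preceq h$. By part (ii), all later iterates thus satisfy $\cW_1(\rho_n,\nu)\le\lambda^6$.

\emph{Step 3.} For these $n$ we have $\cW_2(\rho_n,\nu)\lesssim\lambda^3$, because the torus is bounded. Let $A$ be the $\lambda^3$-neighborhood of the support of $\nu$. Then $\rho_n(A)\ge1-\lambda^3$ and $\pi(A)\preceq\lambda^3$, which gives the bound in total variation. Finally, $\pi$ has a bounded density and $\nu$ has at most $(16\Gamma Km)^d$ atoms. For a small constant $c$, half of the mass of $\pi$ therefore has distance at least $c/m$ from these atoms. Hence $\cW_2(\rho_n,\pi)\ge\cW_1(\nu,\pi)-\lambda^6\gtrsim1/m$.
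\end{proof}

\subsection{Proofs of Section~\ref{ssec:upper}}

We introduce two families of localized polynomials. Fix a smooth even $\chi:\R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put
\[Q_p(x)=\sum_\xi\chi(\xi/p)e^{\ii\xi\cdot x}\in\cT_{2p},\qquad Q_p^+=Q_p^2/\|Q_p\|_{L^2}^2\in\cT_{4p}.\]
Both have integral one, and $Q_p(0)\asymp\|Q_p\|_{L^2}^2\asymp p^d$. By Poisson summation,
\begin{equation}\label{eq:Q}
p^{-s}\|\nabla^sQ_p(x)\|\le C\omega_p(x)\quad(s=0,1,2),\qquad\omega_p(x):=p^d(1+p\|x\|)^{-d-2},
\end{equation}
with $C=C(d)$. In particular $\int\|x\||Q_p|\,\dd x\le C/p$ and $\int\|x\|^2Q_p^+\,\dd x\le C/p^2$.

\begin{lemma}\label{lem:W2}
Under A1 and A2, if $\|U-V\|_{C^2}\le1$, then for every probability measure $\rho$ and every $p\in\N$,
\[\cW_2(\rho,\pi_U)^2\lesssim p^{-2}+p^2\kappa_p^{-1}\|R_{\rho,U}\|_\cH^2 .\]
\end{lemma}

\begin{proof}
Let $\nu=(1-p^{-2})\,Q_p^+*\rho+p^{-2}\pi_U$. Then $\cW_2(\rho,\nu)\lesssim1/p$, and
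\[\nabla\nu+\nu\nabla U=(1-p^{-2})\big(Q_p^+*F_{\rho,U}+G\big),\qquad G(y)=\int Q_p^+(y-x)\big(\nabla U(y)-\nabla U(x)\big)\rho(\dd x).\]
By \eqref{eq:ksd}, $\|Q_p^+*F_{\rho,U}\|_{L^2}^2\le\kappa_p^{-1}\|R_{\rho,U}\|_\cH^2$. By the Cauchy--Schwarz inequality,
\[\|G(y)\|^2\lesssim(Q_p^+*\rho)(y)\int Q_p^+(y-x)\|y-x\|^2\rho(\dd x).\]
Insert this into \eqref{eq:OV}, using $\nu\gtrsim p^{-2}$ for the first term and $\nu\ge(1-p^{-2})\,Q_p^+*\rho$ for the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Summing Lemma~\ref{lem:descent} with $U=V$ and $U'=V_n$ gives
\[\sum_{n<N}\|R_{\rho_n,V}\|_\cH^2\le2\gamma^{-1}\KL{\rho_0}{\pi}+B^2\sum_{n<N}\|\nabla V_n-\nabla V\|_\infty^2 .\]
Lemma~\ref{lem:W2} yields the first claim. If $\kappa_p\gtrsim p^{-2s}$, then $\overline E(\delta)\lesssim p^{-1}+p^{s+1}\delta$, and we take $p=\lceil\delta^{-1/(s+2)}\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
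Write $\pi_n=\pi_{V_n}$. We have $|\log(\pi_n/\pi_{n+1})|\le2\|V_{n+1}-V_n\|_\infty$. Lemma~\ref{lem:descent} with $U=U'=V_n$ gives
\[\KL{\rho_{n+1}}{\pi_{n+1}}\le\KL{\rho_n}{\pi_n}-\frac\gamma2\|R_{\rho_n,V_n}\|_\cH^2+2\|V_{n+1}-V_n\|_\infty .\]
Thus the averages of $\|R_{\rho_n,V_n}\|_\cH^2$ tend to zero. By Lemma~\ref{lem:W2}, with first $N\to\infty$ and then $p\to\infty$, so do the averages of $\cW_2(\rho_n,\pi_n)^2$. Finally, $\cW_2(\pi_n,\pi)\lesssim\delta$ by \eqref{eq:OV}.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:lower}}

From now on $U$ is the potential in \eqref{eq:param}. As $m\to\infty$ it converges to $V$ in every $C^s$. Hence $\tilde\pi=P_m\pi_U$ and $a=P_m(1/\pi_U)$ satisfy
\begin{equation}\label{eq:a}
\|\tilde\pi-\pi_U\|_\infty+\|a\pi_U-1\|_{C^1}=O(m^{-s})\qquad\text{for every }s.
\end{equation}
For large $m$, the $C^1$ norms of $\pi_U$, $1/\pi_U$ and $a$ are bounded in terms of $d$ and $V$ alone.

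\begin{lemma}\label{lem:moments}
Let $p\le5D$, and let $\rho$ be a probability measure with $[F_{\rho,U}]_{p+2m}\le\lambda^6$. Then $|\int f\,\dd(\rho-\pi_U)|\le m^{-1}\|f\|_{L^1}$ for all $f\in\cT_p$.
\end{lemma}

\begin{proof}
Let $\varphi=e^{\ii\xi\cdot x}$ with $|\xi|\le p$. Set $\psi=\nabla\Delta^{-1}\big(\tilde\pi(\varphi-\int\varphi\tilde\pi\,\dd x)\big)$ and $w=-a\psi$. Then $w$ has degree at most $p+2m$, and $\|\psi\|_{C^1}\preceq1$. By \eqref{eq:a}, uniformly in $x$ and $\xi$ and for every $s$,
\[\cA_Uw=\pi_U^{-1}\dv(a\pi_U\psi)=\varphi-\int\varphi\,\dd\pi_U+O(m^{-s}).\]
By \eqref{eq:poly}, $|\int\cA_Uw\,\dd\rho|\preceq\lambda^6$. So $[\rho-\pi_U]_p=O(m^{-s})$ for every $s$, and \eqref{eq:poly} gives the claim.
\end{proof}

The steering velocity consists of a contraction towards a deformed lattice and a corrector that restores the low Fourier coefficients. We construct them in the next two lemmas. In these lemmas and in the proof of Proposition~\ref{prop:steer}, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$ and $V$.

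For $H\in\N$ let
\[z^\circ(x)=-H^{-1}(\sin Hx_1,\dots,\sin Hx_d).\]
Its zero set $Z\subset\T^d$ is the lattice of spacing $\tau/(2H)$, which has $(2H)^d$ points. We have $\dist(x,Z)\le2\|z^\circ(x)\|$.

\begin{lemma}\label{lem:contract}
For every $\eta_0>0$ there are $\eta>0$ and $\Gamma_1\in\N$, depending only on $\eta_0$ and $d$, such that the following holds for all $H$. If $\Xi$ is a diffeomorphism of $\T^d$ with $\|\nabla\Xi-\Id\|_\infty\le\eta$, then some $u\in\cT_{2\Gamma_1H}^d$ satisfies
\[u=0\ \text{ on }\Xi(Z),\qquad\|(\nabla u)\circ\Xi-\nabla z^\circ\|_\infty\le\eta_0 .\]
\end{lemma}

\begin{proof}
Take $\eta\le1/2$. Let $Y=\Xi(Z)$, $f=z^\circ\circ\Xi^{-1}$ and $u^0=Q_{\Gamma_1H}*f$. The field $f$ is $C$-Lipschitz and vanishes on $Y$. Its derivative differs by at most $C\eta$ from $(\nabla z^\circ)\circ\Xi^{-1}$, which is $CH$-Lipschitz. By \eqref{eq:Q},
\[\max_Y\|u^0\|\le\frac C{\Gamma_1H},\qquad\|\nabla u^0-(\nabla z^\circ)\circ\Xi^{-1}\|_\infty\le C\eta+\frac C{\Gamma_1}.\]

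The set $Y$ is $1/H$-separated. By \eqref{eq:Q} there is $\Gamma_2=\Gamma_2(d)$ such that $\psi=Q_{\Gamma_2H}/Q_{\Gamma_2H}(0)$ satisfies $\sum_{y'\in Y\setminus\{y\}}|\psi(y-y')|\le1/2$ for all $y\in Y$. Hence $u^0$ is interpolated on $Y$ by a field $u^1=\sum_{y\in Y}v_y\psi(\cdot-y)$ with $\max_y\|v_y\|\le2\max_Y\|u^0\|$. Again by \eqref{eq:Q},
\[\|\nabla u^1\|_\infty\le CH\max_y\|v_y\|\le C/\Gamma_1 .\]
Take $u=u^0-u^1$, with $\Gamma_1\ge\Gamma_2$ large and $\eta$ small.
\end{proof}

Write $\omega=\omega_D$. This weight satisfies $\int\omega\,\dd x\le C$ and $\omega*\omega\le C\omega$. It changes by at most a factor $C$ over distances up to $1/D$.

\begin{lemma}\label{lem:correct}
Let $\mu_0$ be as in Proposition~\ref{prop:steer}. Then $\omega*\mu_0\le C$. Moreover, there is $\eta=\eta(d,V)>0$ with the following property. Let $X$ be continuous with $\|X-I\|_\infty\le\eta/D$, let $\mu=X_\sharp\mu_0$, and let $u$ be a continuous vector field. Then some $v\in\cT_{3D}^d$ satisfies $P_D((u+v)\mu)=0$ and
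\begin{equation}\label{eq:pointwise}
\|v(y)\|+D^{-1}\|\nabla v(y)\|\le C\int\omega(y-x)\|u(X(x))\|\,\mu_0(\dd x)\qquad\text{for all }y.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moments} applies to $\mu_0$ with $p=5D$ and gives $Q_D^+*\mu_0\le C$. Since $Q_D^+\ge cD^d$ on a ball of radius $c/D$, every ball of radius $1/D$ has $\mu_0$-mass at most $CD^{-d}$. Consequently,
\begin{equation}\label{eq:compare}
\int G\,\dd\mu_0\le C\int G\,\dd x
\end{equation}
for every $G\ge0$ that changes by at most a bounded factor over distances up to $1/D$. In particular $\omega*\mu_0\le C$.

Let $W(y)$ be the integral in \eqref{eq:pointwise}. If $W\equiv0$, take $v=0$. Otherwise $W>0$, $\omega*W\le CW$, and $W$ changes by at most a factor $C$ over distances up to $1/D$. On $\cT_{2D}^d$ consider the norm and the operator
\[\|g\|_W=\sup_y\frac{\|g(y)\|+D^{-1}\|\nabla g(y)\|}{W(y)},\qquad\mathcal Sg=Q_D*(ag\mu-g).\]
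With $\psi_y=Q_D(y-\cdot)\,ag\in\cT_{5D}^d$ we have
\[\mathcal Sg(y)=\int(\psi_y\circ X-\psi_y)\,\dd\mu_0+\int\psi_y\,\dd(\mu_0-\pi_U)+\int Q_D(y-\cdot)\,g\,(a\pi_U-1)\,\dd x .\]
Let $\|g\|_W\le1$. By \eqref{eq:Q}, $\|\psi_y(x)\|+D^{-1}\|\nabla\psi_y(x)\|\le C\omega(y-x)W(x)$. The first term is therefore at most $C\eta W(y)$, by the mean value theorem and \eqref{eq:compare}. The second is at most $Cm^{-1}W(y)$ by Lemma~\ref{lem:moments}, and so is the third by \eqref{eq:a}. The same bounds hold with $D^{-1}\nabla Q_D$ in place of $Q_D$. So $\mathcal S$ has norm at most $1/2$ for small $\eta$ and large $m$.

Since $\|Q_D*(u\mu)\|_W\le C$, the equation $g+\mathcal Sg=-Q_D*(u\mu)$ has a solution with $\|g\|_W\le C$. Then $v=ag$ satisfies \eqref{eq:pointwise}, and $Q_D*((u+v)\mu)=Q_D*g-g$. As $\hat Q_D(\xi)=1$ for $|\xi|\le D$, we obtain $P_D((u+v)\mu)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
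Choose $\eta_0$ small in terms of $d$, and then $\eta\le\eta_0$ and $\Gamma_1$ such that Lemmas~\ref{lem:contract} and~\ref{lem:correct} apply. Let $H=\Lambda D$, where the integer $\Lambda=\Lambda(d,V)$ is fixed in Step 2. Set $\Gamma=4\Gamma_1\Lambda$.

\emph{Step 1: the rule.} Let $X_j=T_{j-1}\circ\dots\circ T_0$ with $X_0=I$. We construct diffeomorphisms $\Xi_j$, starting from $\Xi_0=I$, such that
\begin{equation}\label{eq:boot}
D\|X_j-I\|_\infty\le\eta,\qquad D\|\Xi_j-I\|_\infty\le\eta,\qquad\|\nabla\Xi_j-\Id\|_\infty\le\eta .
\end{equation}
Given \eqref{eq:boot}, let $u_j$ be the field of Lemma~\ref{lem:contract} for $\Xi_j$, and let $v_j$ be its corrector from Lemma~\ref{lem:correct} for $X_j$. Put
\[z_j=u_j+v_j,\qquad\Xi_{j+1}=(I+hv_j)\circ\Xi_j .\]
Thus the lattice $\Xi_j(Z)$ moves with the corrector. We follow this rule until the first index $j_*$ with
\begin{equation}\label{eq:stop}
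\int\dist(x,\Xi_{j_*}(Z))\,\mu_{j_*}(\dd x)\le h^{1/4}.
\end{equation}
The field $u_j\circ\Xi_j-z^\circ$ vanishes on $Z$ and has derivative $O(\eta_0)$. Hence
\begin{equation}\label{eq:relative}
\|u_j(\Xi_j(x))-z^\circ(x)\|\le C\eta_0\|z^\circ(x)\|\qquad\text{for all }x.
\end{equation}
With \eqref{eq:pointwise} this gives $\|z_j\|_\infty\le C/H\le1$ and $\|\nabla v_j\|_\infty\le C$. In particular $\|\nabla\Xi_{j+1}-\Id\|_\infty\le2\eta$, so $\Xi_{j+1}$ is a diffeomorphism.

\emph{Step 2: the bounds \eqref{eq:boot} persist.} Suppose that they hold up to an index $j\le h^{-5/4}$ at which the rule has not yet stopped. Fix $x$ and let $\theta_i=\Xi_i^{-1}(X_i(x))$. For $i\le j$, \eqref{eq:round} gives
\[\Xi_{i+1}(\theta_{i+1})-\Xi_{i+1}(\theta_i)=hu_i(\Xi_i(\theta_i))+O(h^{7/4}).\]
By \eqref{eq:relative} and the bound on $\nabla\Xi_{i+1}$, for small $\eta_0$,
\begin{equation}\label{eq:theta}
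\|\theta_{i+1}-\theta_i-hz^\circ(\theta_i)\|\le\frac h{2\sqrt d}\|z^\circ(\theta_i)\|+Ch^{7/4}.
\end{equation}
Consider $\mathcal L(y)=\sum_{l=1}^d\dist(y_l,\frac\tau H\Z)$. This function is $\sqrt d$-Lipschitz, and $0\le\mathcal L\le C/H$. The map $I+hz^\circ$ moves each coordinate towards the nearest point of $\frac\tau H\Z$ without passing it. So $\mathcal L(y+hz^\circ(y))\le\mathcal L(y)-h\|z^\circ(y)\|$, and \eqref{eq:theta} yields
\[\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)-\frac h2\|z^\circ(\theta_i)\|+Ch^{7/4}.\]
We sum over $i$ and use $(j+1)h^{7/4}\le2h^{1/2}\le1/H$. Together with \eqref{eq:relative} we obtain, for every $x$,
\begin{equation}\label{eq:length}
\sum_{i\le j}h\|z^\circ(\theta_i)\|\le\frac CH,\qquad\sum_{i\le j}h\|u_i(X_i(x))\|\le\frac CH .
\end{equation}

The weight and the measure in \eqref{eq:pointwise} do not depend on $i$, so we can sum under the integral. As $\|\Xi_i(y)-y\|\le1/D$, we get for every $y$
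\[\sum_{i\le j}h\big(\|v_i\|+D^{-1}\|\nabla v_i\|\big)(\Xi_i(y))\le\frac CH\,(\omega*\mu_0)(y)\le\frac CH .\]
Hence $\|\Xi_{j+1}-I\|_\infty\le C/H$, and the chain rule gives $\|\nabla\Xi_{j+1}-\Id\|_\infty\le e^{CD/H}-1$. By \eqref{eq:theta} and \eqref{eq:length} we have $\|\theta_{j+1}-x\|\le C/H$, so also $\|X_{j+1}-I\|_\infty\le C/H$. None of these constants depends on $\Lambda=H/D$ or on $K$. A large $\Lambda=\Lambda(d,V)$ therefore gives \eqref{eq:boot} for $j+1$.

\emph{Step 3: the rule stops.} We have $\dist(X_i(x),\Xi_i(Z))\le4\|z^\circ(\theta_i)\|$. If \eqref{eq:stop} failed at all indices up to $h^{-5/4}$, integration of \eqref{eq:length} against $\mu_0$ would give $1\le C/H$. This is false for large $m$, so $j_*\le h^{-5/4}$.

For $j<j_*$ and $\varphi=e^{\ii\xi\cdot x}$ with $|\xi|\le D$, Lemma~\ref{lem:correct} gives $\int\nabla\varphi\cdot z_j\,\dd\mu_j=0$. By Taylor's formula and \eqref{eq:round}, $[\mu_{j+1}-\mu_j]_D\preceq h^{7/4}$. Hence $[\mu_j-\mu_0]_D\preceq h^{1/2}$ for all $j\le j_*$.

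\emph{Step 4: holding the mass.} Let $Y=\Xi_{j_*}(Z)$ and $u=u_{j_*}$. For all $j\ge j_*$ we use
\[z_j=-(\nabla u)^\top u\in\cT_{\Gamma D}^d,\qquad\|z_j\|_\infty\le C/H\le1 .\]
At each point of $Z$, the matrix $\nabla z^\circ$ is diagonal with entries $\pm1$. So on a ball of radius $c/H$ around $y\in Y$ we have $\nabla u=A_y+O(\eta_0)$ for such a matrix $A_y$. Since $u(y)=0$ and $A_y^\top A_y=\Id$, it follows that $z_j(x)=-(x-y)+O(\eta_0\|x-y\|)$ on this ball. There,
\[\|T_j(x)-y\|\le(1-h/2)\|x-y\|+h^{7/4}.\]
A point $x$ in the ball thus stays within distance $\max\{\|x-y\|,2h^{3/4}\}$ of $y$ in all later rounds.

By \eqref{eq:stop}, the $\mu_{j_*}$-mass outside these balls is at most $CHh^{1/4}$. Let $\nu$ be the image of $\mu_{j_*}$ under a nearest-point projection onto $Y$. Then $\cW_1(\mu_j,\nu)\preceq h^{1/4}$ for all $j\ge j_*$, which proves (ii). Since $[\mu_j-\mu_{j_*}]_D\le CD\,\cW_1(\mu_j,\mu_{j_*})$, it also completes the proof of (i).
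\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $w\in\cT_M^d$ let
\[\phi_w=\cA_Uw=\big(\nabla P_mV\cdot w-\dv w\big)-4M\lambda^2\sum_{i=1}^d\sin(4Mx_i)\,w_i\ \in\cT_{5M}.\]
The term in parentheses has degree at most $2M$. The frequencies of the $i$th summand satisfy $|\xi_i|\ge3M$ and $|\xi_l|\le M$ for $l\ne i$. These $d+1$ terms are orthogonal, and therefore $\|\phi_w\|_{L^2}\ge\lambda^2\|w\|_{L^2}$.

Consider the bilinear form $G(w,w')=\int\nabla\phi_w\cdot w'\,\dd\rho$ on $\cT_M^d$. From $\cA_U(\phi_ww)=\phi_w^2-\nabla\phi_w\cdot w$ we get
\[G(w,w)=\int\phi_w^2\,\dd\rho-\langle F_{\rho,U},\phi_ww\rangle .\]
By Lemma~\ref{lem:moments} with $p=10M$, the first term is $\gtrsim\|\phi_w\|_{L^2}^2$. By \eqref{eq:poly}, the second has modulus $\preceq\lambda^6\|w\|_{L^2}^2$. Hence $G(w,w)\gtrsim\lambda^4\|w\|_{L^2}^2$.

Let $g\in\cT_m^d$ solve $k*g=-v$. By B1, $\|g\|_{L^2}\le b\lambda^{-b}h\le\lambda^6$. By coercivity there is $w\in\cT_M^d$ with
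\[G(w,w')=\langle g-F_{\rho,U},w'\rangle\qquad\text{for all }w'\in\cT_M^d,\]
and $\|w\|_{L^2}\preceq\lambda^{-4}\lambda^6=\lambda^2$. The potential $U''=U+\phi_w$ satisfies $\|U''-P_mV\|_{C^r}\preceq\lambda^2$ and $P_MF_{\rho,U''}=g$. Since $\|\hat F_{\rho,U''}(\xi)\|\lesssim1+|\xi|$,
\[\|R_{\rho,U''}+v\|_\infty\lesssim\sum_{|\xi|>M}(1+|\xi|)\hat k(\xi)\lesssim e^{-M^\alpha/(2b)}=\lambda^{K^\alpha/(2b)}.\]
By \eqref{eq:K}, the left-hand side is at most $h^{4J+4}/2$ for large $m$.

Finally, $U$ and $U''$ lie in the compact set $\{U'\in\cT_{5M}:\|U'-P_mV\|_{C^r}\le\lambda\}$. By \eqref{eq:Rbounds}, $\|R_{\rho,U'}-R_{\rho,U''}\|_\infty\le B^2\|U'-U''\|_{C^1}$ for every $\rho$. So we can take for $\cV$ a sufficiently fine finite net of this set that contains $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Put $[f,g]=(\nabla f)g-(\nabla g)f$. We first record three consequences of Taylor's formula, valid when the norms on the right are small. With $\Phi=I+f$ and $\Psi=I+g$,
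\begin{align}
\|e^f-I-f\|_{C^s}+\|\Phi^{-1}-I+f\|_{C^s}&\le C_s\|f\|_{C^{s+1}}^2,\label{eq:T1}\\
\Big\|(I+f_N)\circ\dots\circ(I+f_1)-I-\sum_if_i\Big\|_{C^s}&\le C_s\Big(\sum_i\|f_i\|_{C^{s+1}}\Big)^2,\label{eq:T2}\\
\|\Phi^{-1}\circ\Psi^{-1}\circ\Phi\circ\Psi-I-[f,g]\|_{C^s}&\le C_s\|f\|_{C^{s+2}}\|g\|_{C^{s+2}}\big(\|f\|_{C^{s+2}}+\|g\|_{C^{s+2}}\big).\label{eq:T3}
\end{align}
The first two follow from $\|f\circ(I+g)-f\|_{C^s}\le C_s\|f\|_{C^{s+1}}\|g\|_{C^s}$. For the third, expand $\Phi\circ\Psi-\Psi\circ\Phi=(f\circ\Psi-f)-(g\circ\Phi-g)$ to first order, which gives $[f,g]$, and then apply $(\Psi\circ\Phi)^{-1}$.

We use induction on $j$. For $j=0$, the word with the single entry $z$ works by \eqref{eq:T1}. Now let $z\in\cT_{p_{j+1}}^d$ and $t=\|z\|_\infty\le h$. Note that $p_{j+1}=2p_j-1$. For each coordinate $l$, every $\xi$ with $|\xi|\le2p_j-1$ can be written as $\zeta+\zeta'$ with $|\zeta|,|\zeta'|\le p_j$ and $\zeta_l\ne\zeta'_l$. With the $l$th unit vector $\mathbf e_l$,
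\[[\mathbf e_le^{\ii\zeta\cdot x},\mathbf e_le^{\ii\zeta'\cdot x}]=\ii(\zeta_l-\zeta_l')\,\mathbf e_le^{\ii\xi\cdot x}.\]
Expand $z$ in its Fourier series, take real parts, and split each bracket into $\lceil1/h\rceil$ equal parts. This gives
\[z=\sum_{i=1}^N[f_i,g_i],\qquad f_i,g_i\in\cT_{p_j}^d,\quad\|f_i\|_\infty\le h,\quad\|g_i\|_\infty\le t,\quad N\preceq1/h .\]

By the induction hypothesis there are words with products $I+\tilde f_i$ and $I+\tilde g_i$, where $\|\tilde f_i-f_i\|_{C^s}\preceq h^2$ and $\|\tilde g_i-g_i\|_{C^s}\preceq ht$ for every fixed $s$. Reversing a word and changing all signs inverts its product exactly. So the commutator of these two maps is the product of a word of length at most $4h^{-2j}$. By \eqref{eq:T3} it equals $I+[f_i,g_i]$ up to an error $\preceq h^2t$ in $C^s$.

Concatenate the $N$ words. The length is at most $4Nh^{-2j}\le h^{-2j-2}$. By \eqref{eq:T2}, the product equals $I+z$ up to an error
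\[\preceq Nh^2t+(Nht)^2\preceq ht .\]
By \eqref{eq:T2} again, the product of any initial segment of the $N$ commutators is within $\preceq h$ of $I$. A general partial product is the composition of such a map with a bounded number of partial products from the induction hypothesis and their inverses. It is therefore also within $\preceq h$ of $I$ in $C^s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We have $\Gamma D=16\Gamma Km\le p_J$. Take the word for $hz$ from Lemma~\ref{lem:words}, of length $L\le h^{-2J}$. Replace each entry $w$ by $n_0=\lceil\gamma^{-1}h^{-2J-2}\rceil$ copies of $w/n_0$. The new word $w_1,\dots,w_n$ has length $n=Ln_0\le2\gamma^{-1}h^{-4J-2}$ and the same product. Its partial products still satisfy $\|\Phi_i-I\|_{C^1}\preceq h$, so they and their inverses are $2$-Lipschitz.

Let $S_0=\Phi_0=I$ and $\Delta_i=\|\Phi_i^{-1}\circ S_i-I\|_\infty$. Suppose that $\Delta_i\le h$. Then $\|S_i-I\|_\infty\preceq h$, so the current measure $\rho'=(S_i)_\sharp\rho$ satisfies $[F_{\rho',U}]_{12M}\le\lambda^6$. Since $\|w_{i+1}/\gamma\|_\infty\le h$, Lemma~\ref{lem:step} with $v=w_{i+1}/\gamma$ provides a potential in $\cV$ whose update map $T$ satisfies
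\[\|T-e^{w_{i+1}}\|_\infty\le\gamma h^{4J+4}+\|e^{w_{i+1}}-I-w_{i+1}\|_\infty\le\gamma h^{4J+4}+n_0^{-2}.\]
Now $S_{i+1}=T\circ S_i$ and $\Phi_{i+1}^{-1}\circ e^{w_{i+1}}=\Phi_i^{-1}$. Hence $\Delta_{i+1}\le\Delta_i+2(\gamma h^{4J+4}+n_0^{-2})$. The errors accumulate additively, and by induction
\[\Delta_i\le2n\gamma h^{4J+4}+2L/n_0\le6h^2\le h\qquad\text{for all }i\le n.\]
Thus $\|S_i-\Phi_i\|_\infty\le12h^2$. Since $\|\Phi_n-I-hz\|_\infty\preceq h^2$, both claims follow.
\end{proof}

\section{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The lowest level that guarantees accuracy $\delta$ has cost $\asymp\delta^{-q/\beta}$. By Proposition~\ref{prop:slow}, some $\delta\asymp\varepsilon$ suffices in (i). By Proposition~\ref{prop:upper}, some $\delta\asymp\varepsilon^{s+2}$ suffices in (ii). For (iii), note that $\overline E$ is nondecreasing. By Theorem~\ref{thm:floor}, for small $\varepsilon$ the bound $\overline E(\delta)\le\varepsilon$ holds if $|\log\delta|\ge C\varepsilon^{-\alpha}$ and fails if $|\log\delta|\le c\varepsilon^{-\alpha}$.
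\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:increasing}]
Let $\theta'=\min\{\theta,1/2\}$. The term in parentheses in Proposition~\ref{prop:upper} is at most $N^{-\theta'}$ for large $N$. Taking the largest $p$ with $b(4p)^\alpha\le\frac{\theta'}2\log N$ proves the first claim.

For the second, let $C$ be the constant of Theorem~\ref{thm:collapse}, and let $c>0$ be such that $\delta_m\le e^{-cm^\alpha}$ for large $m$. Put $\theta=c/(C+2)$ and $N_0=0$. Suppose that $V_n$ has been defined for $n<N_{i-1}$. By Lemma~\ref{lem:descent}, $\KL{\rho_{N_{i-1}}}{\pi}$ is finite. Choose a large $m=m_i\ge i$ with
\[e^{m^\alpha}\ge2N_{i-1}+2\gamma^{-1}\big(1+\KL{\rho_{N_{i-1}}}{\pi}\big),\]
and set $N_i=\lceil e^{(C+1)m^\alpha}\rceil$. For $N_{i-1}\le n<N_i$ use the sequence of Theorem~\ref{thm:collapse}, started from $\rho_{N_{i-1}}$. On this range $\|V_n-V\|_{C^r}\le\delta_m\le N_i^{-\theta}\le(n+1)^{-\theta}$. For $N_i/2\le n<N_i$ the theorem gives
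\[\TV(\rho_n,\pi)\ge1-e^{-m_i^\alpha},\qquad\cW_2(\rho_n,\pi)\ge\frac1{Cm_i}\gtrsim(\log N_i)^{-1/\alpha}.\]
Letting $i\to\infty$ completes the proof.
\end{proof}

\end{document}
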